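# A phase diagram for detecting Markov-switching loadings in high-dimensional matrix time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a regime switch in the loadings of a Markov-switching dynamic matrix factor model can be and still be detected. The errors are independent Gaussian with known variance, the numbers of regimes and factors are fixed, the chain is uniformly mixing given the factors, and the dimensions grow in proportion to the sample size. We express the limiting Kullback–Leibler information through a hidden Markov model of fixed dimension. This gives an index $\tau_*$: consistent detection is possible if $\tau_*>1$ and impossible if $\tau_*<1$. When the factors help to predict the switch, $\tau_*=\infty$. When they are independent of the regimes, a polynomial-time spectral test succeeds once an explicit index $\tau\le\tau_*$ exceeds one, and low-degree polynomials fail when $\tau<1$. These two thresholds coincide up to a critical ratio of dimension to sample size and separate beyond it. For two regimes with nonnegative serial correlation, the critical ratio is infinite exactly when the rarer regime has probability at least $1/2-1/\sqrt{12}\approx0.211$.

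*Keywords:* Matrix time series, Markov-switching loadings, Contiguity, Spectral test, Nonlinear filtering

## 1 Introduction

Matrix factor models (Wang, Liu and Chen, 2019) summarize a series of $p\times q$ matrices by a few row and column loadings. Yuan, Xu, Kong and Guo (2025) let these loadings and the factor dynamics depend on a hidden Markov chain. Their Markov-switching dynamic matrix factor (Ms-DMF) model is the matrix counterpart of the models of Urga and Wang (2024) and Barigozzi and Massacci (2025).

The theory of Yuan et al., following Urga and Wang, assumes that the common component always lies at squared distance of order $pq$ from the loading space of every other regime. A single observation then reveals the regime. This leaves a prior question open: how different must the regimes be before the data show that the loadings switch at all? We answer it for Gaussian errors when $p$ and $q$ are proportional to the sample size $n$. The relevant squared distance is of order one.

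In fixed dimension, optimal tests for Markov switching are due to Carrasco, Hu and Ploberger (2014). The closest high-dimensional work concerns two opposite means selected by a symmetric binary chain. Zhang and Weinberger (2022) and Karagulyan and Ndaoud (2024) give estimation rates for that model. Kaddouri and Ndaoud (2026) find its exact-recovery threshold and locate the onset of nontrivial recovery up to constants. For spiked matrices with independent labels, sharp detection results include Onatski, Moreira and Hallin (2013) and El Alaoui, Krzakala and Jordan (2020).

This paper makes three contributions, all under Assumptions A–D below.

First, we find the exact detection threshold for any fixed number of regimes and factors, with switching in rows, columns and factor dynamics. Below the threshold, even an observer who knows the factors cannot detect the switch consistently or improve the dating of the regimes.

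Second, for factors independent of the regimes, we construct a spectral test whose critical value tends to one for every model. It needs no knowledge of the loadings, factors or transition matrix, and it attains the threshold at which low-degree polynomials begin to succeed.

Third, in the same setting, we describe when this test is optimal among all tests. It is optimal in sufficiently long panels. For two regimes with nonnegative serial correlation, it is optimal at every aspect ratio exactly when the stationary probabilities satisfy $\pi_1\pi_2\ge1/6$. For independent labels, this constant is known as the point where a third-order term changes sign (Lesieur, Krzakala and Zdeborová, 2017; Caltagirone, Lelarge and Miolane, 2018). We prove a global inequality for the regime filter, which shows that the same constant is exact whatever the persistence and the factor process.

The proofs use two general theorems, due to Chen, Mourrat and Xia (2022) and to Bandeira, Cipolloni, Schröder and van Handel (2024). Deducing contiguity from the impossibility of recovery follows an idea of Mossel, Sly and Sohn (2025) for random graphs. The weights in the test are inspired by the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014) and by optimally weighted principal components (Hong, Yang, Fessler and Balzano, 2023).

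Section 2 sets up the model and Section 3 describes the test. Section 4 states the assumptions and results, Section 5 works out an example, and Section 6 concludes. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. A bold letter places dates side by side, as in $\mathbf X=[X_1,\dots,X_n]$. The constant $c_0$ may change from line to line, and $\lesssim$ hides such a constant.

## 2 The Ms-DMF Model with Small Switches

We observe $p\times q$ matrices
$$Y_t=R_{s_t}F_tC_{s_t}^\top+E_t,\qquad t\in[n],\tag{1}$$
with hidden regimes $s_t\in[M]$ and $k_1\times k_2$ factors $F_t$. The leading example of a factor process is the state equation of Yuan et al.,
$$F_t=B_{s_t}+\Phi_{s_t}F_{t-1}\Gamma_{s_t}^\top+\epsilon_t.\tag{2}$$

Let $R=\sqrt p\,r$ and $C=\sqrt q\,c$, where $r$ and $c$ have orthonormal columns. Their orthonormal complements $r_\perp$ and $c_\perp$ have $d_1=p-k_1$ and $d_2=q-k_2$ columns. The loadings in regime $k$ are
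$$R_k=R+q^{-1/2}r_\perp O_1L_{1k},\qquad C_k=C+p^{-1/2}c_\perp O_2L_{2k}.\tag{3}$$
The fixed $\ell_j\times k_j$ matrices $L=(L_{jk})$ give the size and shape of the switch. The $d_j\times\ell_j$ matrices $O_j$ have orthonormal columns and give its unknown orientation. One may always take $\ell_j=Mk_j$.

The null hypothesis is $L=0$. A sequence of tests is *consistent* if both error probabilities tend to zero for all sequences $R,C,O_1,O_2$.

**Remark 1** The factor dynamics may switch under the null. The problem therefore includes testing the state-only switching model of Yuan et al. against their full model.

### 2.1 The Reduced Representation

Put $f_{1t}=F_t$, $f_{2t}=F_t^\top$ and $G_{jt}=L_{js_t}f_{jt}$. Then $X_{1t}=r_\perp^\top Y_tc$ and $X_{2t}=c_\perp^\top Y_t^\top r$ satisfy
$$\mathbf X_j=O_j\mathbf G_j+\boldsymbol\Xi_j,\qquad j=1,2,\tag{4}$$
with independent standard Gaussian noise. We call $\Delta_t=R_{s_t}F_tC_{s_t}^\top-RF_tC^\top$ the *switching component*.

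Our lower bounds hold in the *informed experiment*. There, $O_1$ and $O_2$ are independent and uniformly distributed. The observer knows $R$, $C$, $L$, the law of $(s,F)$, and the whole path $F=(F_t)_{t\in\mathbb Z}$. Statements about this experiment are conditional on $F$ and hold for almost every $F$.

### 2.2 Two Signal Indices

For a random array $x$, let $\mathcal D(x)$ be the Kullback–Leibler divergence of the law of $x+Z$ from that of $Z$, given $F$. Here $Z$ is independent standard Gaussian noise. For a pair $a=(a_1,a_2)$ of positive semidefinite $\ell_j\times\ell_j$ matrices, define
$$\psi(a)=\lim_{n\to\infty}\frac1n\mathcal D\big((a_j^{1/2}\mathbf G_j)_{j}\big),\qquad J(a)=-\sum_j\frac{\kappa_j}2\big\{\operatorname{tr}a_j+\log\det(I-a_j)\big\},$$
where $\kappa_j=\lim d_j/n$. We set $J(a)=\infty$ unless each $a_j\prec I$. The function $\psi$ is the information rate of a hidden Markov model of fixed dimension. The function $J$ is the price of not knowing the orientation. Set
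$$\mathcal I=\max_a\{\psi(a)-J(a)\},\qquad \tau_*=\sup_{a\ne0}\frac{\psi(a)}{J(a)}.\tag{5}$$

The second index is defined when $\mathbb E[G_{jt}\mid F]=0$ for both $j$. Under our assumptions this holds if $F$ is independent of $s$. Let $s'$ be a conditionally independent copy of $s$ given $F$, put $G'_{jt}=L_{js'_t}f_{jt}$, and set
$$\xi_t=\big(\kappa_j^{-1/2}G_{jt}G_{jt}'^{\top}\big)_{j=1,2},\qquad \mathcal T=\sum_{h\in\mathbb Z}\operatorname{Cov}(\xi_0,\xi_h),\qquad \tau=\lambda_{\max}(\mathcal T).\tag{6}$$

## 3 Testing

### 3.1 Removing the constant loadings

Let $\hat r$ and $\hat c$ contain the leading $k_1$ and $k_2$ eigenvectors of $\sum_tY_tY_t^\top$ and $\sum_tY_t^\top Y_t$. Put
$$\hat F_t=(pq)^{-1/2}\hat r^\top Y_t\hat c,\qquad \tilde X_{1t}=\hat r_\perp^\top Y_t\hat c,\qquad \tilde X_{2t}=\hat c_\perp^\top Y_t^\top\hat r.$$
With $\hat e_j=(\hat{\mathbf f}_j\hat{\mathbf f}_j^\top)^{-1/2}\hat{\mathbf f}_j$ and simulated standard Gaussian $d_j\times k_j$ matrices $Z_j$, define
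$$\hat{\mathbf X}_j=\tilde{\mathbf X}_j(I-\hat e_j^\top\hat e_j)+Z_j\hat e_j.\tag{7}$$
The regression removes the effect of estimating the loadings. The last term restores the noise that it takes out.

### 3.2 The spectral test

A candidate $\vartheta=(\Lambda,\Psi)$ consists of $\ell_j\times k_j$ matrices $\Lambda_{ji}$, $i\in[M-1]$, and a square matrix $\Psi$ of order $M-1$. For fixed $b>1$, let
$$\Theta_b=\Big\{\vartheta:\sum_{j,i}\|\Lambda_{ji}\|_F^2\le b,\ \|\Psi\|\le1-1/b\Big\}.$$
Let $\Omega$ be the symmetric block matrix with blocks $\Omega_{tu}=\Psi^{t-u}$ for $n\ge t\ge u\ge1$. It is the covariance matrix of a first-order vector autoregression. Both $\Omega$ and $\Omega^{-1}$ are uniformly bounded and Lipschitz on $\Theta_b$.

For $w_j\in\mathbb R^{d_j\times\ell_j}$ and $\zeta_t\in\mathbb R^{M-1}$, put $g_{jt}=\sum_i\zeta_{ti}\Lambda_{ji}f_{jt}$ and
$$D_1(w)=\sum_j\Big\{\|w_j\|_F^2+\frac1{d_j}\sum_{t,i}\|w_j\Lambda_{ji}f_{jt}\|_F^2\Big\},\qquad D_2(\zeta)=\zeta^\top\Omega^{-1}\zeta+\sum_j\|\mathbf g_j\|_F^2.$$
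The statistic is the generalized singular value
$$S(\vartheta)=\max_{w,\zeta}\frac{\sum_jd_j^{-1/2}\langle\mathbf X_j,w_j\mathbf g_j\rangle}{\sqrt{D_1(w)D_2(\zeta)}}.\tag{8}$$

**Algorithm 1**

1. Compute $\hat F_t$ and $\hat{\mathbf X}_j$, and use them in (8).
2. Let $T_n$ be the maximum of $S$ over a grid of mesh $1/n$ in $\Theta_b$.
3. Reject constant loadings if $T_n>1+1/\log n$.
4. At a maximizer, scaled so that $D_1=1$ and $D_2=n$, return
$$\hat\Delta_t=(n/d_1)^{1/2}\,\hat r_\perp w_1g_{1t}\hat c^\top+(n/d_2)^{1/2}\,\hat r(\hat c_\perp w_2g_{2t})^\top.$$

Since $\Theta_b$ has fixed dimension, the running time is polynomial in $n$.

## 4 Assumptions and asymptotic results

### 4.1 Assumptions

**Assumption A.** The process $(s_t,F_t)_{t\in\mathbb Z}$ is stationary and ergodic, its law does not depend on $n$, and $\pi_k=P(s_t=k)>0$. Given $F$, the process $s$ is a Markov chain. With $\mu_t(l)=P(s_t=l\mid F)$, there is $\varepsilon_0>0$ such that
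$$\varepsilon_0\mu_t(l)\le P(s_t=l\mid s_{t-1}=k,F)\le\varepsilon_0^{-1}\mu_t(l).$$

**Assumption B.** $\mathbb E\|F_t\|^8<\infty$, $\mathbb E[f_{jt}f_{jt}^\top]\succ0$ and $\mathbb E[G_{jt}f_{jt}^\top]=0$.

**Assumption C.** The entries of all $E_t$ are i.i.d. $N(0,1)$ and independent of $(s,F)$.

**Assumption D.** The numbers $M,k_j,\ell_j$ are fixed and known, and $p/n\to\kappa_1\in(0,\infty)$. Either $q/n\to\kappa_2\in(0,\infty)$, or $q=k_2=1$. The second case is the vector model, in which all terms with $j=2$ are omitted.

Assumption A holds if $s$ has positive transition probabilities $p_{kl}$ and $F$ is an independent stationary ergodic process. It also holds for a stationary causal solution of (2) with positive $p_{kl}$ and i.i.d. $N(0,\sigma_\epsilon^2)$ innovations independent of $s$. Indeed, given a finite stretch of $F$, the transition probabilities are proportional to $p_{kl}$ times a function of $l$. Ratios between rows are therefore bounded, and the bound survives as the stretch grows.

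The last condition in Assumption B centers the regime loadings at $R$ and $C$. If $F$ is independent of $s$, it says that $\sum_k\pi_kL_{jk}=0$.

### 4.2 Asymptotic results

**Theorem 1 (Information and estimation risk).** *Under Assumptions A–D, the following hold in the informed experiment.*

1. *The Kullback–Leibler divergence of the alternative from the null is $n\mathcal I+o(n)$.*
2. *If the maximum in (5) is attained at a single point $a^*$, then*
$$\min_{\hat\Delta}\frac1n\sum_t\mathbb E\|\hat\Delta_t-\Delta_t\|_F^2\longrightarrow\sum_j\Big\{\mathbb E\|G_{j0}\|_F^2-\kappa_j\operatorname{tr}\big[a_j^{*2}(I-a_j^*)^{-1}\big]\Big\},$$
*where the expectation on the right is unconditional.*

A divergence of order $o(n)$ does not in itself rule out consistent tests. The next theorem shows that here it does, except possibly at $\tau_*=1$.

**Theorem 2 (Detection threshold).** *Suppose that Assumptions A–D hold.*

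1. *If $\tau_*<1$, the alternative is contiguous to the null in the informed experiment: tests with size tending to zero have power tending to zero. Moreover, for all estimators with $\sum_t\|\hat\Delta_t\|_F^2\le n$ and $\sum_t\hat z_t^2\le n$, and all $k$,*
$$\frac1n\sum_t\langle\hat\Delta_t,\Delta_t\rangle\xrightarrow{p}0,\qquad\frac1n\sum_t\hat z_t\{I_{(s_t=k)}-\mu_t(k)\}\xrightarrow{p}0.$$
2. *If $\tau_*>1$, there is a consistent test that uses only the data, $L$ and the law of $(s,F)$.*

The test in part 2 sums over all regime paths. The next two theorems concern fast tests.

**Theorem 3 (Informative factors).** *Under Assumptions A–D, suppose that $\mathbb E[G_{jt}\mid F]\ne0$ with positive probability for some $j$. Then $\tau_*=\infty$, and there is a consistent polynomial-time test, which depends on $L$ and the law of $(s,F)$. In the Gaussian model (2) of Section 4.1, this applies to every $L\ne0$ if the maps $F\mapsto B_k+\Phi_kF\Gamma_k^\top$ are pairwise distinct.*

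Distinct factor dynamics thus remove the threshold at the scale (3).

**Theorem 4 (Spectral threshold).** *Suppose that Assumptions A–D hold.*

1. *If $L=0$, then $T_n\le1+O_p(n^{-1/6})$.*
2. *Let $F$ be independent of $s$, let $\tau>1$, and let $b$ be sufficiently large. Then there is $\delta>0$ such that, with probability tending to one, $T_n\ge1+\delta$ and*
$$\langle\hat{\boldsymbol\Delta},\boldsymbol\Delta\rangle\ge\delta\|\hat{\boldsymbol\Delta}\|_F\|\boldsymbol\Delta\|_F>0.$$
3. *Let $F$ be independent of $s$, let $\tau<1$, and let $m_n=o(n)$. In the informed experiment, every polynomial $g$ of degree at most $m_n$ in the data satisfies $|\mathbb E_1g|\le c_0(\mathbb E_0g^2)^{1/2}$. Here $\mathbb E_0$ and $\mathbb E_1$ refer to the null and the alternative.*

Part 3 says that the mean of such a polynomial moves by only a bounded number of null standard deviations. This is the usual low-degree evidence of computational hardness. It is not a lower bound for all algorithms.

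**Theorem 5 (Phase diagram).** *Under Assumptions A–D, let $F$ be independent of $s$. Then $\tau\le\tau_*$. Fix $L^0\ne0$ and $\kappa^0$, let $\kappa=K\kappa^0$, and let $L$ range over the multiples of $L^0$. There is $K_c\in(0,\infty]$ with the following properties.*

1. *If $K\le K_c$, then $\tau_*=\tau$ whenever $\tau\le1$. Hence Algorithm 1 attains the detection threshold.*
2. *If $K>K_c$, then $\tau<1<\tau_*$ on a nonempty interval of multiples.*
3. *If $M=2$ and $\rho=p_{11}+p_{22}-1\ge0$, then $K_c=\infty$ if and only if $\pi_1\pi_2\ge1/6$.*

Part 3 rests on the following finite-sample inequality.

**Proposition 1.** *Let $z_t$ be a stationary two-state Markov chain with mean zero, variance one, autocorrelation $\rho\ge0$ and $\pi_1\pi_2\ge1/6$. For all $\theta_1,\dots,\theta_n\ge0$,*
$$\mathcal D\big((\sqrt{\theta_t}\,z_t)_{t\le n}\big)\le\frac14\sum_{t,u}\rho^{2|t-u|}\theta_t\theta_u.$$

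## 5 An Example with Two Regimes

Let $M=2$ and $k_1=k_2=1$, with $F$ independent of $s$. Put
$$\delta_R=\pi_1\pi_2\,q\|R_1-R_2\|^2,\qquad\delta_C=\pi_1\pi_2\,p\|C_1-C_2\|^2.$$
Then (6) becomes
$$\tau=\Big(\frac{\delta_R^2}{\kappa_1}+\frac{\delta_C^2}{\kappa_2}\Big)A_2,\qquad A_2=\sum_h\rho^{2|h|}\,\mathbb E[F_0^2F_h^2].$$
Evidence from rows and columns adds up. Persistent regimes, factor kurtosis and volatility clustering all increase it.

Now suppose that only the rows switch and that $\pi_1\pi_2<1/6$. Put
$$A_3=\sum_{h,h'}\rho^{2\operatorname{diam}\{0,h,h'\}}\,\mathbb E[F_0^2F_h^2F_{h'}^2].$$
At $\tau=1$, equations (A.1) and (F.1) show that the cubic coefficient of $\psi-J$ is $\{(\pi_1\pi_2)^{-1}-6\}\delta_R^3A_3/12-\kappa_1/6$. The thresholds therefore separate whenever
$$\kappa_1>\frac{4A_2^3}{\{(\pi_1\pi_2)^{-1}-6\}^2A_3^2}.$$
For $\pi_1=0.15$, $\rho=0.9$ and i.i.d. standard Gaussian factors, the right side is about $0.045$. With a rare and persistent regime, the gap can thus be present when $n$ is twenty times $p$.

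## 6 Conclusions and Discussions

Under Assumptions A–D, the detectability of switching loadings is decided by a comparison of two functions on a space of fixed dimension. For factors independent of the regimes, a weighted singular value attains the threshold in long panels. It also does so at every aspect ratio for two persistent regimes, neither of which is rare.

We have not treated the boundary cases $\tau_*=1$ and $\tau=1$, dependent or non-Gaussian errors, or the finite-sample calibration of the test. The risk in Theorem 1 is a lower bound for the worst-case risk of feasible estimators, and we do not show that it can be attained without knowledge of the factors.

# SUPPLEMENTARY MATERIAL

Section A contains preliminary lemmas. Sections B–F prove Theorems 1–5, and Section F also proves Proposition 1. By Assumptions A and B, almost surely $\sum_{t\le n}\|F_t\|^8=O(n)$ and $\max_{t\le n}\|F_t\|=o(n^{1/8})$.

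## A Details for the preliminary lemmas

Let $x=x(\omega)$ be a signal observed in standard Gaussian noise. We use three standard facts; see Guo, Shamai and Verdú (2005) for the derivative in (G2).

- **(G1)** $\mathcal D(x)$ depends only on the inner products $\langle x(\omega),x(\omega')\rangle$. It is additive over independent blocks.
- **(G2)** The map $\eta\mapsto\mathcal D(x,\sqrt\eta\,y)$ is convex. Its derivative is $\frac12\mathbb E\|\mathbb E[y\mid\text{data}]\|^2=\frac12\mathbb E\langle y(\omega),y(\omega')\rangle$, where $\omega'$ is a posterior draw.
- **(G3)** Along a line segment $x_\lambda$, the derivative of $\mathcal D$ is $\mathbb E\langle\mathbb E[x_\lambda\mid\text{data}],\dot x_\lambda\rangle$. Hence $|\mathcal D(x)-\mathcal D(y)|\le\|x-y\|_{L^2}\max(\|x\|_{L^2},\|y\|_{L^2})$.

**Lemma A.1.** *There is $\varrho<1$ such that the following hold for $s$ given $F$. They also hold after further conditioning on independent Gaussian observations of the separate $s_t$, and for the pair $(s,s')$ given $F$.*

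1. *A joint cumulant of order two, three or four of functions $h_i(s_{t_i})$ is at most $c_0\varrho^{\operatorname{diam}\{t_i\}}\prod_i\|h_i\|_\infty$ in absolute value.*
2. *Suppose that changing $s_t$ changes a function of the path by at most $c_t$. Then its Doob martingale increments are bounded by $b_t=\sum_{u\ge t}\varrho^{u-t}c_u$, and $\sum_tb_t^m\lesssim\sum_tc_t^m$ for each $m\ge1$.*

*Proof.* The further conditioning multiplies the kernel at date $t$ by a positive function of the new state and renormalizes it. By Assumption A, all rows of the resulting kernel dominate $\varepsilon_0^2$ times one probability vector. The same minorization holds for the pair.

Two copies can therefore be coupled so that they differ after $h$ steps with probability at most $(1-\varepsilon_0^2)^h$. This and Young's inequality give part 2.

For part 1, split the dates at their largest gap, which is at least a third of the diameter. The law of the two groups is geometrically close in total variation to a product law, under which the cumulant vanishes. ∎

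Let $u_t$ be the vector that stacks $\operatorname{vec}G_{1t}$, $\operatorname{vec}G_{2t}$ and $(I_{(s_t=k)}-\mu_t(k))_k$. Let $U$ be the matrix with rows $u_1^\top,\dots,u_n^\top$.

**Lemma A.2.**

1. *Almost surely, $n^{-1}\mathcal D(Uh^{1/2})\to\chi_0(h)$ for all $h\succeq0$. The limit is nonrandom and convex, and its gradient is Lipschitz. In particular, $\psi$ exists and is $C^1$.*
2. *There are homogeneous polynomials $\psi_i$ of degree $i$ such that*
$$\psi(a)=\tfrac12\psi_1(a)+\tfrac14\psi_2(a)+\tfrac1{12}\psi_3(a)+O(\|a\|_F^4).\tag{A.1}$$
*They are the limits of $n^{-1}\|V_1\|^2$, $n^{-1}\|V_2\|_F^2$ and $n^{-1}(\|V_3\|_F^2-2\operatorname{tr}V_2^3)$. Here $V_i$ is the $i$th cumulant tensor of $(a_j^{1/2}\mathbf G_j)_j$ given $F$.*
3. *If $\mathbb E[G_{jt}\mid F]=0$ for both $j$, then $\nabla\chi_0(0)=0$ and*
$$\tau=\max_{a\succeq0,\ a\ne0}\frac{\psi_2(a)}{\sum_j\kappa_j\|a_j\|_F^2}\le\tau_*.$$
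*Otherwise $\tau_*=\infty$.*

*Proof.* Step (1). Cut the sample at any date. By Assumption A, the law of the regime path has a density in $[\varepsilon_0,\varepsilon_0^{-1}]$ with respect to the product of the laws of its two pieces. So log likelihood ratios, and hence divergences, are additive up to $\log(1/\varepsilon_0)$. Kingman's theorem gives a nonrandom limit for each $h$.

Let $\bar u_t$ and $V_{tv}$ be the posterior means and covariances of the $u_t$. The gradient of $n^{-1}\mathcal D(Uh^{1/2})$ is $(2n)^{-1}\sum_t\mathbb E\,\bar u_t\bar u_t^\top$. Its second derivative in a symmetric direction $A$ is
$$\frac1{2n}\sum_{t,v}\mathbb E\operatorname{tr}(AV_{tv}AV_{tv}^\top)\ge0$$
(Chen, Mourrat and Xia, 2022, (2.2) and Lemma 2.3). By Lemma A.1, both derivatives are bounded uniformly in $n$ and $h$. The Arzelà–Ascoli theorem gives part 1, together with convergence of the gradients.

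Step (2). Put $x=(a_j^{1/2}\mathbf G_j)_j$. Observe $\lambda x$ plus a Brownian motion in the time $\lambda\in[0,1]$, and let $V_i$ now denote the posterior cumulants. With innovation process $\mathsf B$, the posterior cumulant generating function $\mathsf K$ satisfies
$$d\mathsf K(y)=\langle\nabla\mathsf K(y)-V_1,d\mathsf B\rangle-\tfrac12\|\nabla\mathsf K(y)-V_1\|^2d\lambda.$$
Comparing powers of $y$ gives
$$dV_1=V_2\,d\mathsf B,\qquad dV_2=V_3\,d\mathsf B-V_2^2\,d\lambda,\qquad dV_3=V_4\,d\mathsf B-3\operatorname{Sym}(V_2V_3)\,d\lambda,$$
where $V_2V_3$ contracts one index. By (G2) and Itô's formula, the first four derivatives of $2\mathcal D(\sqrt\lambda x)$ are the expectations of
$$\|V_1\|^2,\quad\|V_2\|_F^2,\quad\|V_3\|_F^2-2\operatorname{tr}V_2^3,\quad\|V_4\|_F^2-12\langle V_3,V_2V_3\rangle+6\operatorname{tr}V_2^4.$$
The scalar case of these formulas is in Guo, Wu, Shamai and Verdú (2011).

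The last expression is a sum over four dates. By Lemma A.1, each term is bounded by a product of eight factors $c_0\|a\|_F^{1/2}\|F_t\|$, times a weight that decays geometrically in the diameter. The sum is thus $O(\|a\|_F^4\sum_t\|F_t\|^8)$. Taylor's formula and the ergodic theorem give (A.1).

Step (3). We have $J(a)=\frac14\sum_j\kappa_j\|a_j\|_F^2+O(\|a\|_F^3)$ near zero. If a conditional mean is nonzero, then $\psi_1(I,I)>0$, so $\tau_*=\infty$.

Otherwise $\mathbb E[u_t\mid F]=0$, so $\nabla\chi_0(0)=0$ and $\psi_1=0$. Let $V$ be the covariance, given $F$, of the vector stacking all columns of all $\kappa_j^{-1/4}G_{jt}$. For any pair $A=(A_1,A_2)$ of square matrices, let $\mathsf A$ be the corresponding block diagonal matrix of copies of $A_j$. Then
$$\langle A,\mathcal TA\rangle=\lim n^{-1}\|V^{1/2}\mathsf AV^{1/2}\|_F^2,$$
which equals $\psi_2(a)$ when $A_j=\kappa_j^{1/2}a_j$. The polar decomposition and Hölder's inequality for Schatten norms give
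$$\|V^{1/2}\mathsf AV^{1/2}\|_F^2\le\|V^{1/2}|\mathsf A^\top|V^{1/2}\|_F\,\|V^{1/2}|\mathsf A|V^{1/2}\|_F.$$
Thus $\lambda_{\max}(\mathcal T)$ is attained at a positive semidefinite pair. Letting $a\to0$ in this direction gives $\tau\le\tau_*$. ∎

**Lemma A.3.** *After a change of orthonormal bases in $\hat r,\hat r_\perp,\hat c,\hat c_\perp$, there are matrices $\mathbf X_j$ of the form (4), with standard Gaussian noise independent of $(s,F)$, such that*
$$\|\hat{\mathbf f}_j-\mathbf f_j\|_F=O_p(1),\qquad\max_t\|\hat F_t-F_t\|=O_p(n^{-3/8}),\qquad\|\hat{\mathbf X}_j-\mathbf X_j\|=o_p(\sqrt n).$$
*The last error is $O_p(1)$ if $L=0$. The four bases are within $O_p((pq)^{-1/2})$ of their targets in spectral norm.*

*Proof.* Put $\nu=\sqrt{pq}\gtrsim\sqrt n$ and $W_t=\Delta_t+E_t$, so that $Y_t=\nu rF_tc^\top+W_t$. A net argument for the Gaussian part, and the bound $\|\boldsymbol\Delta\|_F=O_p(\sqrt n)$, give
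$$\sup_{\|x\|=\|y\|=1}\sum_t(x^\top W_ty)^2=O_p(n).\tag{A.2}$$
Also $\|\sum_tW_tW_t^\top\|=O_p(nq+p)$. Hence $\sum_tY_tY_t^\top$ differs by $O_p(n\nu)$ from $\nu^2r\mathbf f_1\mathbf f_1^\top r^\top$, whose nonzero eigenvalues are of order $n\nu^2$. The same argument applies to the columns. The Davis–Kahan theorem gives the claim about the bases. We rotate $Z_j$ along with the bases, which leaves it standard Gaussian and independent of $(Y,s,F)$.

By (A.2), $\|\hat{\mathbf f}_j-\mathbf f_j\|_F=O_p(\sqrt n/\nu)$. Thus $\|\hat e_j-e_j\|=O_p(1/\nu)$, where $e_j=(\mathbf f_j\mathbf f_j^\top)^{-1/2}\mathbf f_j$. Since $r^\top\Delta_tc=0$, we have $\hat r^\top W_t\hat c=r^\top E_tc+O_p(1)$ uniformly in $t$. Therefore $\max_t\|\hat F_t-F_t\|=O_p(n^{1/8}/\nu)$.

Again by (A.2), in spectral norm,
$$\tilde{\mathbf X}_1=(\nu\hat r_\perp^\top r)\hat{\mathbf f}_1+O_1\mathbf G_1+[r_\perp^\top E_tc]_t+O_p(1).$$
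The projection in (7) removes the first term. Replacing $\hat e_1$ by $e_1$ in the remaining terms gives
$$\hat{\mathbf X}_1=O_1\mathbf G_1(I-e_1^\top e_1)+\boldsymbol\Xi_1+O_p(1),\qquad\boldsymbol\Xi_1=[r_\perp^\top E_tc]_t(I-e_1^\top e_1)+Z_1e_1.$$
Given $(s,F)$, the matrix $\boldsymbol\Xi_1$ is standard Gaussian and independent of its analogue $\boldsymbol\Xi_2$. Finally, $\|\mathbf G_je_j^\top\|=o_p(\sqrt n)$ by Assumption B and the ergodic theorem. This term is zero if $L=0$. ∎

The unknown change of bases is harmless. It rotates each $\hat{\mathbf X}_j$ from the left, which affects none of our statistics. It also replaces $(\hat F_t,\hat X_{1t},\hat X_{2t})$ by
$$(H_1^\top\hat F_tH_2,\ \hat X_{1t}H_2,\ \hat X_{2t}H_1)\tag{A.3}$$
for a pair $H$ of orthogonal matrices of fixed size. In (8), this is absorbed by the invariance of $\Theta_b$ under $\Lambda_{ji}\mapsto\Lambda_{ji}H_j$. The other tests maximize over $H$.

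**Lemma A.4.** *Suppose that $\mathbb E[G_{jt}\mid F]=0$ for both $j$ and that $\tau<1$. Let $x=(O_j\mathbf G_j)_j$ and $x'$ be independent signals in the informed experiment, and put $\Sigma=\sum_{t\le n}\xi_t$. There are $\varepsilon,\delta>0$ such that, for large $n$,*
$$\mathbb E\big[e^{|\langle x,x'\rangle|}I_{(\|\Sigma\|_F\le\varepsilon n)}\big]\le c_0,\qquad P(\|\Sigma\|_F>\varepsilon n)\le e^{-\delta n}.$$

*Proof.* Given the earlier columns, each column of $O_j$ is uniform on the unit sphere of a space of dimension greater than $d_j-\ell_j$. Hence $\mathbb Ee^{\langle O_j,A\rangle}\le\exp\{\|A\|_F^2/(2d_j-2\ell_j)\}$. Since $\langle x,x'\rangle=\sum_j\kappa_j^{1/2}\langle O_j^\top O_j',\Sigma_j\rangle$,
$$\mathbb E\big[e^{|\langle x,x'\rangle|}\mid s,s'\big]\le2\exp\{(1+o(1))\|\Sigma\|_F^2/(2n)\}.\tag{A.4}$$

Fix a unit vector $A$ and put $\mathsf M=\langle A,\Sigma\rangle$, which has mean zero. By Lemma A.1, its martingale increments are bounded by numbers $b_t$ with $\sum_tb_t^4=O(n)$. Azuma's inequality gives the second claim for every $\varepsilon>0$.

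The conditional variance $v_t\le b_t^2$ of the $t$th increment is a function of $(s_{t-1},s'_{t-1})$. The conditional cumulant generating function of that increment at $\lambda\ge0$ is at most $\lambda^2v_t/2+c_0\lambda^3b_t^3$. Put $\mathsf V=\sum_tv_t$. For conjugate exponents $\alpha,\alpha'$, Hölder's inequality gives
$$\mathbb Ee^{\lambda\mathsf M}\le\big(\mathbb Ee^{\alpha\lambda\mathsf M-\alpha^2\lambda^2\mathsf V/2}\big)^{1/\alpha}\big(\mathbb Ee^{\alpha'\alpha\lambda^2\mathsf V/2}\big)^{1/\alpha'}.$$
Bound the first factor by successive conditioning. Bound the second by Lemma A.1 and Azuma's bound applied to $\mathsf V$. This yields
$$\log\mathbb Ee^{\lambda\mathsf M}\le\tfrac12\alpha\lambda^2\operatorname{Var}\mathsf M+c_\alpha n(\lambda^3+\lambda^4).$$

Now $\operatorname{Var}\mathsf M\le n(\tau+o(1))$. Take $\alpha$ close to one, and apply Chernoff's bound on a fine finite net of unit vectors. We obtain $\tau'<1$ and $\varepsilon>0$ such that
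$$P(\|\Sigma\|_F\ge y\sqrt n)\le c_0e^{-y^2/(2\tau')},\qquad0\le y\le\varepsilon\sqrt n.$$
Integrating (A.4) against this tail proves the first claim. ∎

## B Details for Theorem 1

We use Theorem 1.1 of Chen, Mourrat and Xia (2022) for tensors of order two. After rescaling and adding zero rows, it reads as follows.

> Let $\mathsf X$ be a random matrix with $O(n)$ rows, a fixed number of columns, and $\|\mathsf X\|_F^2\le c_0n$. For finitely many fixed matrices $A_i$, put $\mathsf x=(n^{-1/2}\mathsf XA_i\mathsf X^\top)_i$ and $\mathsf H(Q)=\sum_i\operatorname{tr}(A_i^\top QA_iQ^\top)$. Suppose that (i) $n^{-1}\mathcal D(\mathsf Xh^{1/2})$ converges to a $C^1$ function $\chi(h)$ on $h\succeq0$; and (ii) the centered log likelihood ratio of the signal $(\sqrt\lambda\,\mathsf x,\mathsf Xh^{1/2})$, evaluated at data containing that signal, has supremum norm $o(n)$ in $L^2$ over compact sets of $(\lambda,h)$. Then
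> $$n^{-1}\mathcal D(\mathsf x)\to\sup_{Q\succeq0}\inf_{h\succeq0}\big\{\tfrac12\mathsf H(Q)-\tfrac12\langle h,Q\rangle+\chi(h)\big\}.$$

Step (1): Reduction. Given $F$, the block $r^\top Y_tc$ carries no information. The signal in the blocks $r_\perp^\top Y_tc_\perp$ has total squared norm $O(n/(pq))=O(1/n)$, and these blocks are absent in the vector case. Deleting this signal changes the divergence by $o(1)$, by (G2). It changes the joint law of parameters and data by $o(1)$ in total variation. We may therefore replace the informed experiment by (4), with signal $x=(O_j\mathbf G_j)_j$.

Step (2): Embedding. Take $\mathsf X=\operatorname{diag}(\sqrt nO_1,\sqrt nO_2,U)$, and label its blocks $1,2,0$. The $i$th column of $G_{jt}$ is $\Pi_{ji}u_t$ for a selection matrix $\Pi_{ji}$. Let $A_{ji}$ have $\Pi_{ji}$ in block $(j,0)$ and zeros elsewhere. For $\eta\ge0$, include also the matrix $\sqrt\eta\operatorname{diag}(0,0,I)$.

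Up to zero entries, $\mathsf x=(x,\sqrt{\eta/n}\,UU^\top)$. If $Q$ has diagonal blocks $a_1,a_2,Q_0$, then
$$\mathsf H(Q)=\langle\mathcal B(a),Q_0\rangle+\eta\|Q_0\|_F^2,\qquad\mathcal B(a)=\sum_{j,i}\Pi_{ji}^\top a_j\Pi_{ji}.$$
By (G1), $\psi(a)=\chi_0(\mathcal B(a))$.

Step (3): Condition (i). Write $O_j=Z(Z^\top Z)^{-1/2}$ with $Z$ standard Gaussian. Then $\mathbb E\|\sqrt{d_j}O_j-Z\|_F^2=O(1)$, so (G3) allows us to replace $\sqrt{d_j}O_j$ by $Z$. With Lemma A.2, this gives
$$\chi(h)=\chi_0(h_0)+\tfrac12\sum_j\{\operatorname{tr}h_j-\kappa_j\log\det(I+h_j/\kappa_j)\},$$
where $h_1,h_2,h_0$ are the diagonal blocks of $h$.

Step (4): Condition (ii). The log likelihood ratio is $O(\sqrt n)$-Lipschitz in the noise, so its variance given $(O,s)$ is $O(n)$. By rotation invariance, its conditional mean does not depend on $O$.

The inner product of two signals is $n\{\lambda\mathsf H(Q)+\langle h,Q\rangle\}$, with $Q=\mathsf X^\top\mathsf X'/n$ bounded. Changing $s_t$ thus changes the conditional mean by at most $c_0(1+\|F_t\|)^2$. By Lemma A.1, the total variance is $O(n)$.

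All signal matrices have bounded rank and Frobenius norm $O(\sqrt n)$. So $n^{-1}$ times the log likelihood ratio is $\frac12$-Hölder in $(\lambda,h)$ on compact sets. The Hölder constant is $c_0(1+n^{-1/2}\max_i\|Z_i\|)$, where the $Z_i$ are the noise matrices, and it is bounded in $L^2$. A finite net gives (ii).

Step (5): Evaluation. The infimum over $h_j$ of
$$-\tfrac12\langle h_j,a_j\rangle+\tfrac12\{\operatorname{tr}h_j-\kappa_j\log\det(I+h_j/\kappa_j)\}$$
is attained at $\kappa_ja_j(I-a_j)^{-1}$ if $a_j\prec I$, and is $-\infty$ otherwise. These infima sum to $-J(a)$. Restricting to block diagonal $h$ with $h_0=\mathcal B(a)+2\eta Q_0$ gives
$$\lim\frac1n\mathcal D\big(x,\sqrt{\eta/n}\,UU^\top\big)\le\sup_{a,Q_0\succeq0}\Big\{\chi_0(\mathcal B(a)+2\eta Q_0)-\frac\eta2\|Q_0\|_F^2-J(a)\Big\}.\tag{B.1}$$
For $\eta=0$, the right side is $\mathcal I$.

Conversely, for $\eta=0$, take $Q$ block diagonal with $Q_0=2\nabla\chi_0(\mathcal B(a))\succeq0$. By convexity of $\chi_0$, the infimum over $h$ is then $\psi(a)-J(a)$. This proves part 1. With Step (4), it also shows that under the alternative the likelihood ratio $\mathcal L$ of (4) satisfies
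$$\log\mathcal L=n\mathcal I+o_p(n).\tag{B.2}$$

Step (6): Risk. Apply part 1 to $\sqrt\lambda L$. The convex functions $n^{-1}\mathcal D(\sqrt\lambda x)$ converge to $\max_a\{\psi(\lambda a)-J(a)\}$. If $a^*$ is unique, this limit is differentiable at $\lambda=1$. By optimality of $a^*$ along its ray, the derivative is
$$\langle a^*,\nabla\psi(a^*)\rangle=\langle a^*,\nabla J(a^*)\rangle=\tfrac12\sum_j\kappa_j\operatorname{tr}[a_j^{*2}(I-a_j^*)^{-1}].$$
Derivatives of convex functions converge at such a point. By (G2), they equal $(2n)^{-1}\mathbb E\|\mathbb E[x\mid\text{data}]\|^2$. The minimal risk is $\mathbb E\|x\|^2-\mathbb E\|\mathbb E[x\mid\text{data}]\|^2$, which proves part 2. ∎

## C Details for Theorem 2

Step (1): The posterior does not locate the regimes. Let $\tau_*<1$. Lemma A.2 gives $\mathbb E[G_{jt}\mid F]=0$, $\nabla\chi_0(0)=0$ and $\tau<1$. Also
$$J(a)-\psi(a)\ge(1-\tau_*)J(a)\ge\delta\|a\|_F^2$$
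for some $\delta>0$. Since $\nabla\chi_0$ is Lipschitz, the expression in braces in (B.1) is at most
$$-\delta\|a\|_F^2+c_0\eta\|a\|_F\|Q_0\|_F-(\eta/2-c_0\eta^2)\|Q_0\|_F^2.$$
For a small fixed $\eta>0$, this is never positive.

Let $U'$ come from a posterior draw given (4). Convexity in (G2) gives
$$\frac\eta{2n}\mathbb E\|U^\top U'\|_F^2\le\mathcal D\big(x,\sqrt{\eta/n}\,UU^\top\big)=o(n).\tag{C.1}$$

Let $y$ be either the vectorized signal $x$ or a column of $U$. In both cases $|\langle y,y'\rangle|\lesssim\|U^\top U'\|_F$. For an estimator with $\|\hat y\|^2\le n$,
$$\mathbb E\langle\hat y,y\rangle^2\le n\,\mathbb E\|\mathbb E[yy^\top\mid\text{data}]\|_F\le n\big(\mathbb E\langle y,y'\rangle^2\big)^{1/2}=o(n^2).$$
This proves the two statements about estimators.

Step (2): Contiguity. Write $\mathcal L=\mathbb E'\exp(\langle x',\mathbf X\rangle-\|x'\|^2/2)$, where $\mathbb E'$ averages over the prior. Let $\tilde{\mathcal L}$ be the same average restricted to $\|\Sigma\|_F\le\varepsilon n$. Here $\Sigma$ is formed from $s'$ and the true path $s$, and $\varepsilon$ comes from Lemma A.4.

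The ratio $\tilde{\mathcal L}/\mathcal L$ is the posterior probability of this restriction. Since $\|\Sigma\|_F\lesssim\|U^\top U'\|_F$, it tends to one in probability by (C.1). Integrating out the noise gives
$$\mathbb E_1\tilde{\mathcal L}=\mathbb E\big[e^{\langle x,x'\rangle}I_{(\|\Sigma\|_F\le\varepsilon n)}\big]\le c_0,$$
where $x$ and $x'$ are now independent. Thus $\mathcal L=O_p(1)$ under the alternative. For any event $A$ and any $m>0$, we have $P_1(A)\le mP_0(A)+P_1(\mathcal L>m)$. Contiguity follows.

Step (3): A consistent test. Let $\tau_*>1$, so that $\mathcal I>0$. There is a kernel $\tilde p(l\mid k,F_{-h},\dots,F_h)$ with bounded Lipschitz logarithm such that
$$\mathbb E\log\frac{P(s_0\mid s_{-1},F)}{\tilde p(s_0\mid s_{-1},F_{-h},\dots,F_h)}<\frac{\mathcal I}4.$$
To construct it, condition on a long finite window and use martingale convergence. Then approximate by a Lipschitz kernel, mixed with a small multiple of the uniform kernel.

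Let $\tilde P$ be the path law with this kernel and a uniform start, with factors outside the sample set to zero. Let $\mathcal L^\circ$ be the likelihood ratio computed with $\tilde P$ in place of $P(\cdot\mid F)$. The test rejects if $\log\mathcal L^\circ$, evaluated at (A.3) and maximized over $H$, exceeds $n\mathcal I/2$.

Suppose that $\|\mathbf X_j\|$ and $\|\mathbf f_j\|_F$ are $O(\sqrt n)$. Changing these inputs by $\delta\sqrt n$ in the same norms changes every exponent in $\mathcal L^\circ$, and every $\log\tilde P(s)$, by $O(\delta n)$. By Lemma A.3, we may therefore use the exact inputs, and a fixed fine net of $H$.

Under the null, $\mathbb E\mathcal L^\circ=1$ for each $H$. Markov's inequality shows that the size tends to zero.

Under the alternative, the law of $\mathcal L^\circ$ does not depend on $O$, so we may take $O$ uniform. The ratio $\mathcal L^\circ/\mathcal L$ is at least the posterior mean of $\tilde P(s)/P(s\mid F)$. A posterior draw has the same law as the true path. By the ergodic theorem, $\tilde P(s)/P(s\mid F)\ge e^{-n\mathcal I/4}$ on a set whose posterior probability tends to one. With (B.2), we obtain $\log\mathcal L^\circ\ge3n\mathcal I/4-o_p(n)$. ∎

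## D Details for Theorem 3

Lemma A.2 gives $\tau_*=\infty$. Approximate $\mathbb E[G_{j0}\mid F]$ in $L^2$ by a bounded Lipschitz function $\phi$ of a finite window. With $\phi_t=\phi(F_{t-h},\dots,F_{t+h})$, we can then arrange that $\mathsf m=\mathbb E[G_{j0}\phi_0^\top]\ne0$. Set $\phi_t=0$ when its window leaves the sample, and consider
$$\|n^{-1}\mathbf X_j\boldsymbol\phi^\top\|_F^2-d_jn^{-2}\|\boldsymbol\phi\|_F^2.$$
We have $n^{-1}\mathbf X_j\boldsymbol\phi^\top=O_j\mathsf m+n^{-1}\boldsymbol\Xi_j\boldsymbol\phi^\top+o_p(1)$. Given $F$, the rows of the second term are independent Gaussian with covariance $n^{-2}\boldsymbol\phi\boldsymbol\phi^\top$. So the statistic tends to $\|\mathsf m\|_F^2$ under the alternative, and to zero under the null for every rotation $H$.

The statistic is Lipschitz in $H$ with constant $O_p(1)$. By Lemma A.3, using the estimated inputs changes it by $o_p(1)$. We maximize it over a grid of $H$ of mesh $1/n$ and reject above $\|\mathsf m\|_F^2/2$. This test is consistent.

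In the Gaussian model (2), $\mathbb E[G_{j0}\mid F_{-1},F_0]$ is a positive multiple of
$$\sum_k\omega_k\exp\{\langle B_k+\Phi_kF_{-1}\Gamma_k^\top,F_0\rangle/\sigma_\epsilon^2\}\,L_{jk}f_{j0},$$
where the weights $\omega_k>0$ depend only on $F_{-1}$. Since $F_{-1}$ has a density, the $M$ exponents are almost surely distinct linear functions of $F_0$. Such exponentials are linearly independent over the polynomials. The sum therefore vanishes for almost every $F_0$ only if all $L_{jk}=0$. ∎

## E Details for Theorem 4

We use Corollary 2.3 of Bandeira et al. (2024), combined with Lehner's (1999) formula, which is their equation (1.6).

> Let $A$ be a deterministic symmetric matrix of order $d$, and let $N$ be a centered symmetric matrix with jointly Gaussian entries. Put $\sigma^2=\|\mathbb EN^2\|$ and $v^2=\|\operatorname{Cov}(\operatorname{vec}N)\|$. For $y\ge0$, with probability at least $1-e^{-y^2}$,
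> $$\Big|\lambda_{\max}(A+N)-\inf_{Z\succ0}\lambda_{\max}(A+Z^{-1}+\mathbb E[NZN])\Big|\le c_0\{(v\sigma)^{1/2}(\log d)^{3/4}+vy\}.$$

Step (1): Stability. Suppose that $\|\mathbf X_j\|=O(\sqrt n)$. Change $\mathbf X_j$ by $\delta_1$ in spectral norm, every $\Lambda_{ji}f_{jt}$ by at most $\delta_2$, and $\Psi$ by $\delta_3$, with $\delta_2$ and $\delta_3$ small. The norms $\sqrt{D_1}$ and $\sqrt{D_2}$ change by factors $1+O(\delta_2+\delta_3)$. Also $|\langle\mathbf X_j,w_j\mathbf g_j\rangle|\lesssim\|\mathbf X_j\|\|w_j\|_F\|\mathbf g_j\|_F$.

Hence $S$ changes by $O(\delta_1/\sqrt n+\delta_2+\delta_3)$. By Lemma A.3, we may use the exact inputs, at a cost of $O_p(n^{-3/8})$ under the null and $o_p(1)$ under the alternative. We may also pass between $\Theta_b$ and its grid.

Step (2): The null bound. Condition on $(s,F)$, and replace $\zeta$ by $\Omega^{1/2}\zeta$. The numerator of (8) becomes $w^\top(A+N)\zeta$, where $A$ comes from the signal and $N$ from the noise. Put
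$$\mathsf A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad\mathsf N=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix},\qquad\mathcal S(Z)=\mathbb E[\mathsf NZ\mathsf N],\qquad D=I+\mathcal S(I).$$
The noise is independent across dates and $\Omega_{tt}=I$. It follows that the two diagonal blocks of $D$ are exactly the forms $D_1$ and $D_2$. So $S=\lambda_{\max}(D^{-1/2}(\mathsf A+\mathsf N)D^{-1/2})$.

For this matrix $\sigma\le1$, because $\mathcal S(D^{-1})\preceq\mathcal S(I)\preceq D$. Also $v^2\lesssim\max_t\|F_t\|^2/n=o(n^{-3/4})$. Take $y=\log n$ and a union bound over the grid. Uniformly on the grid,
$$S=\inf\{\lambda:\ \mathsf A+Z^{-1}+\mathcal S(Z)\preceq\lambda D\text{ for some }Z\succ0\}+O_p(n^{-1/6}).\tag{E.1}$$
If $A=0$, the pair $Z=I$, $\lambda=1$ is feasible. This proves part 1.

Step (3): Choice of candidate. Let $F$ be independent of $s$ and let $\tau>1$. Choose $z(k)\in\mathbb R^{M-1}$ so that $z(s_t)$ has mean zero and identity covariance. The coordinates of $z$ span the centered functions on $[M]$. Thus
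$$L_{jk}=\sum_iz_i(k)\Lambda_{ji},\qquad\mathbb E[z(s_t)\mid s_{t-1}]=\Psi z(s_{t-1})$$
for some $\Lambda$ and $\Psi$. Assumption A gives $\|\Psi\|\le1-\varepsilon_0$, so $(\Lambda,\Psi)\in\Theta_b$ for large $b$.

We use the shrunken candidate $(\sqrt\beta\Lambda,\Psi)$, where
$$1/\tau<\beta<1/\sqrt\tau.$$
For square matrices $Z$ of order $n(M-1)$, define
$$\mathcal K(Z)=\Big(\beta d_j^{-1/2}\sum_{t,i,i'}(\Omega^{1/2}Z\Omega^{1/2})_{ti,ti'}\Lambda_{ji}f_{jt}f_{jt}^\top\Lambda_{ji'}^\top\Big)_{j=1,2}.$$
The matrix $\mathbb E[NZN^\top]$ is block diagonal, with $d_j$ copies of $d_j^{-1/2}\mathcal K_j(Z)$. Its Frobenius norm is therefore $\|\mathcal K(Z)\|_F$.

Let $y=\Omega^{-1/2}(z(s_t))_t$, and let $y'$ be an independent copy. Both have identity covariance, and so does $yy'^\top$. Moreover,
$$\mathcal K(yy'^\top)=\beta\big(d_j^{-1/2}\mathbf G_j\mathbf G_j'^\top\big)_j,\qquad w^\top A\zeta=\beta^{-1/2}\big\langle(O_j^\top w_j)_j,\mathcal K(y\zeta^\top)\big\rangle.$$
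Hence $A$ has bounded rank, and
$$\|\mathcal K\|^2=\|\operatorname{Cov}(\mathcal K(yy'^\top)\mid F)\|\to\beta^2\tau<1,$$
$$\|A\|^2=\beta^{-1}\|\operatorname{Cov}(\mathcal K(yy'^\top)\mid s,F)\|\to\beta\tau>1.$$
Both limits follow from the ergodic theorem, since terms at lag $h$ are bounded by $c_0\|\Psi\|^{|h|}\|F_t\|^2\|F_{t+h}\|^2$.

Step (4): A lower bound in (E.1). Let $v_1,v_2$ be leading left and right unit singular vectors of $A$. Independence across dates gives
$$\|\mathbb E[N^\top v_1v_1^\top N]\|_F\lesssim n^{-1}\Big(\sum_t\|F_t\|^4\Big)^{1/2}=O(n^{-1/2}).$$
Since $v_2=A^\top v_1/\|A\|$, we have $\Omega^{1/2}v_2=\Omega h$ with $\|h_t\|\lesssim n^{-1/2}\|F_t\|^2$. The inequalities of Hölder and Young give
$$\|\mathcal K(v_2v_2^\top)\|_F\lesssim n^{-3/2}\sum_t\|F_t\|^6=O(n^{-1/2}).$$

The map $\mathcal S$ is self-adjoint and preserves the positive semidefinite order. On block diagonal matrices it exchanges the two blocks through mutually adjoint maps, so its norm there is $\|\mathcal K\|$. Put $\mathsf v=(v_1,v_2)/\sqrt2$. Since $\mathsf v\mathsf v^\top\preceq\operatorname{diag}(v_1v_1^\top,v_2v_2^\top)$, the series
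$$W=\sum_{m\ge1}\mathcal S^m(\mathsf v\mathsf v^\top)\succeq0$$
converges for large $n$, with $\|W\|_F=O(n^{-1/2})$. Thus $\operatorname{tr}W\le c_0$ and $\langle W,\mathsf A\rangle=o(1)$. The constant can be taken nonrandom for large $n$, since it depends only on convergent averages.

By construction, $\mathcal S(\mathsf v\mathsf v^\top+W)=W$. Take any feasible pair $(Z,\lambda)$ in (E.1), and pair its inequality with $\mathsf v\mathsf v^\top+W$. Using $Z+Z^{-1}\succeq2I$, we get
$$\lambda(1+2\operatorname{tr}W)\ge\|A\|+\langle W,\mathsf A\rangle+\langle W,Z^{-1}+Z\rangle\ge\sqrt{\beta\tau}-o(1)+2\operatorname{tr}W.$$
Hence $\lambda\ge1+(\sqrt{\beta\tau}-1-o(1))/(1+2c_0)$. This proves that $T_n\ge1+\delta$ with probability tending to one.

At the maximizer in Algorithm 1, the numerator of (8) is $\sqrt nT_n$. By Steps (1) and (2), its noise part is at most $\sqrt n(1+o_p(1))$. The signal part therefore gives $\langle\hat{\boldsymbol\Delta},\boldsymbol\Delta\rangle\ge n(\delta-o_p(1))$. Both Frobenius norms are at most $c_0\sqrt n$ with probability tending to one. Part 2 follows after decreasing $\delta$.

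Step (5): Low degree. In an additive Gaussian model,
$$\sup_{\deg g\le m}\frac{(\mathbb E_1g)^2}{\mathbb E_0g^2}=\sum_{i\le m}\frac{\mathbb E\langle\boldsymbol\Delta,\boldsymbol\Delta'\rangle^i}{i!},$$
where $\boldsymbol\Delta'$ is an independent copy of the signal (Kunisky, Wein and Bandeira, 2022, Theorem 2.6). Here $\langle\boldsymbol\Delta,\boldsymbol\Delta'\rangle=\langle x,x'\rangle+o(1)$.

By Lemma A.4, the event $\|\Sigma\|_F\le\varepsilon n$ contributes $O(1)$. Its complement contributes at most $e^{-\delta n}\sum_{i\le m_n}(c_0n)^i/i!=e^{-\delta n+o(n)}$. This proves part 3. ∎

## F Details for Theorem 5

**Proof of Proposition 1.** A standardized binary variable satisfies $z^2=1+\gamma z$, where $\gamma=\mathbb Ez^3$ and $\gamma^2+4=(\pi_1\pi_2)^{-1}$. The hypothesis is thus $\gamma^2\le2$.

Replace the $t$th observation by a Brownian motion with drift $z_t$, watched for a time $\theta_t$. This leaves the divergence unchanged. Concatenate these intervals, and let $x$ be the filtered mean of the current $z_t$. Within an interval,
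$$dx=v(x)\,d\mathsf B,\qquad v(x)=1+\gamma x-x^2\ge0,$$
where $\mathsf B$ is the innovation process and $v$ is the filtered variance. Between intervals, $x$ is replaced by $\rho x$.

Put $m_i=\mathbb Ex^i$ and $\phi=\mathbb Ev(x)^2$. By Girsanov's formula, the divergence is $\frac12\int m_2$. Within an interval, $m_2'=\phi$. We claim that $\phi\le1$ at all times. Initially $\phi=1$.

*Within an interval.* We have $v'^2=\gamma^2+4-4v$ and $v''=-2$. Itô's formula gives
$$\phi'=(\gamma^2+4)\phi-6\,\mathbb Ev^3.$$
Since $\mathbb Ev=1-m_2\le1$, the Cauchy–Schwarz inequality gives $\phi^2\le\mathbb Ev\,\mathbb Ev^3\le\mathbb Ev^3$. Hence $\phi'\le6\phi(1-\phi)$, so $\phi$ cannot rise above one.

*Between intervals.* Since $m_1=0$,
$$\mathbb Ev(\rho x)^2=1+\rho^2g(\rho),\qquad g(\rho)=(\gamma^2-2)m_2-2\gamma m_3\rho+m_4\rho^2.$$
The function $g$ is convex, with $g(0)\le0$ and $g(1)=\phi-1\le0$. So $g\le0$ on $[0,1]$, and the claim follows.

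Thus $m_2$ grows at rate at most one, and it is multiplied by $\rho^2$ between intervals. At time $\lambda$ into the $t$th interval,
$$m_2\le\lambda+\sum_{u<t}\rho^{2(t-u)}\theta_u.$$
Integrating this bound proves the proposition. ∎

**Proof of Theorem 5.** Lemma A.2 gives $\tau\le\tau_*$.

Step (1): Scaling. The index $\tau$ is positive when $L\ne0$, because the diagonal blocks of $V_2$ contribute a positive amount to $\psi_2(I,I)$. Normalize $L^0$ so that $\tau=1$ at $(L^0,\kappa^0)$, and let $\psi^0$ be its information rate.

For $L=(\lambda\sqrt K)^{1/2}L^0$ and $\kappa=K\kappa^0$, rescaling $a$ gives
$$\tau=\lambda^2,\qquad\tau_*=\sup_{a\ne0}\frac{\psi^0(\lambda a)}{J_K(a)},\qquad J_K(a)=\sum_j\kappa_j^0\sum_{m\ge2}\frac{K^{1-m/2}}{2m}\operatorname{tr}a_j^m.$$
The function $J_K(a)$ decreases in $K$ and is continuous where finite. So the set of $K$ for which $\psi^0(a)>J_K(a)$ for some $a$ is an interval $(K_c,\infty)$, possibly empty.

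If $K\le K_c$ and $\lambda\le1$, then $\psi^0(\lambda a)\le J_K(\lambda a)\le\lambda^2J_K(a)$. Hence $\tau_*=\tau$. If $K>K_c$, continuity of $\psi^0$ gives $\tau_*>1$ for all $\lambda<1$ close to one.

Step (2): $K_c>0$. Let $K\le1$. Then $J_K(a)=\infty$ unless each $a_j\preceq I$. On that set, Lemma A.2 gives
$$\psi^0(a)\le\tfrac14\sum_j\kappa_j^0\|a_j\|_F^2+c_0\sum_j\operatorname{tr}a_j^3.$$
For small $K$, the right side is at most the first two terms of $J_K(a)$.

Step (3): Two regimes. Write $L_{jk}=z(k)\Lambda_j$. By (G1), the signal $(a_j^{1/2}\mathbf G_j)_j$ is equivalent to $(\sqrt{\theta_t}z_t)_t$, where
$$\theta_t=\sum_j\|a_j^{1/2}\Lambda_jf_{jt}\|_F^2.$$
If $\pi_1\pi_2\ge1/6$, apply Proposition 1 given $F$. It yields $\psi\le\psi_2/4\le\tau J$. So $\tau_*=\tau$ for every $K$, and $K_c=\infty$.

Now let $\pi_1\pi_2<1/6$. For $t\le u\le v$, conditioning on $z_u$ gives $\mathbb E[z_tz_uz_v]=\gamma\rho^{v-t}$. The product of the three pairwise correlations is $\rho^{2(v-t)}$. Hence
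$$\psi_3(a)=(\gamma^2-2)\sum_{h,h'}\rho^{2\operatorname{diam}\{0,h,h'\}}\,\mathbb E[\theta_0\theta_h\theta_{h'}].\tag{F.1}$$
This is positive at a maximizer in Lemma A.2(3), since $\gamma^2>2$. By (A.1), a small multiple $a$ of that maximizer satisfies
$$\psi^0(a)>\tfrac14\sum_j\kappa_j^0\|a_j\|_F^2=\lim_{K\to\infty}J_K(a).$$
Therefore $K_c<\infty$. ∎
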